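\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1in]{geometry}
\usepackage[colorlinks,linkcolor=red,citecolor=blue]{hyperref}

\theoremstyle{definition}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{assumption}[theorem]{Assumption}
\numberwithin{equation}{section}

\newcommand{\R}{\mathbb R}
\newcommand{\E}{\mathbb E}
\newcommand{\PP}{\mathbb P}
\newcommand{\eps}{\varepsilon}
\newcommand{\calD}{\mathcal D}
\newcommand{\calE}{\mathcal E}
\newcommand{\calW}{\mathcal W}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\err}{err}

\title{The Sample and Iteration Complexity of Gradient Descent for\\ Wide ReLU Networks with Any Pattern of Skip Connections}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

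\begin{abstract}
Known generalization guarantees for gradient descent depend more mildly on depth for residual networks than for plain ones. They are upper bounds, and they shrink the residual branches as the depth grows, so they do not show what the skip connections themselves contribute. We determine this contribution for wide ReLU networks with any pattern of nonnegatively weighted skip connections. To reach test error $\eps$ on data with random feature margin $\gamma$, gradient descent on the cross-entropy loss needs, in the worst case, $\tilde\Theta(\Lambda/(\gamma^2\eps))$ samples and $\tilde\Theta(\Gamma/(\gamma^2\eps))$ iterations. The numbers $\Lambda$ and $\Gamma$ come from a scalar recursion on the architecture. The upper and lower bounds hold at every width above a polynomial in the depth $L$, $\Gamma$, $1/\gamma$ and logarithmic terms. For residual networks whose branches end in a ReLU and have scale $\theta\in(0,\infty]$, we prove that $\Lambda\asymp1+\min\{\theta,L\}$. Hence plain networks ($\theta=\infty$) need a number of samples linear in the depth, whereas residual networks need a number independent of the depth, even with unscaled branches. For $\theta\le1$ the scale governs only the iteration count, through $\Gamma\asymp e^{\Theta(\theta L)}$. Adding a single skip connection to a plain network makes both complexities independent of the depth.
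\end{abstract}

\section{Introduction}

Very deep networks perform much better with skip connections than without them \cite{he}. Frei, Cao and Gu \cite{frei} proposed an explanation. They studied networks of depth $L$ built from the blocks
\[
x_l=x_{l-1}+\theta\,\sigma(W_l^\top x_{l-1}),
\]
with $\theta$ at most a small multiple of $1/L$, on data that a random feature model separates with a margin. They proved that gradient descent reaches small test error under requirements that depend at most logarithmically on $L$. The corresponding requirements for plain networks were at least polynomial in $L$ \cite{cao}.

This explanation leaves three questions open. First, it compares two upper bounds. Does a plain network really need more data as it gets deeper, and how much more? Second, when $\theta L$ is small the residual blocks together are close to the identity map. Is the benefit due to the skip connections, or to the smallness of the branches? Third, which other patterns of skip connections have the same effect?

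We answer these questions for wide networks, using the data assumption, loss, initialization and algorithm of \cite{frei}.

\subsection{Our Contributions}

We allow each layer to read any nonnegative combination of the earlier hidden layers. To each such architecture we attach two explicitly computable numbers $\Gamma\ge\Lambda\ge1$, and we prove the following.
\begin{enumerate}
\item Gradient descent reaches test error $\eps$ on every distribution of margin $\gamma$ with $\tilde O(\Lambda/(\gamma^2\eps))$ samples and $\tilde O(\Gamma/(\gamma^2\eps))$ iterations (Theorem \ref{thm:upper}). The hidden factors are logarithmic in $\Lambda/(\gamma\eps)$ and in the inverse failure probability. They have no other dependence on the depth.
\item Both bounds are tight for every architecture (Theorem \ref{thm:lower}). The hard distribution is linearly separable, has balanced labels, and lives in dimension $O(\gamma^{-4}\log n)$, where $n$ is the sample size. The lower bound holds even if an oracle picks the stopping time and the decision threshold.
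\item For the residual networks above, $\Lambda\asymp1+\min\{\theta,L\}$ for every $\theta\in(0,\infty]$, where $\theta=\infty$ is the plain network. Removing the skip connections therefore costs a factor of $L$ in samples, while removing the $1/L$ scaling costs only a constant factor. The scaling does save a factor $e^{\Theta(L)}$ in iterations. One long skip connection gives $\Lambda\asymp\Gamma\asymp1$ (Theorem \ref{thm:values}).
\end{enumerate}

The results are non-asymptotic, but they concern the kernel regime and step sizes in the usual stable range. The width must be polynomial in $L$ and $\Gamma$. This is polynomial in $L$ for the plain network, the single-skip network and $\theta=O((\log L)/L)$. For $\theta=1$ it is exponential in $L$, as is the iteration count. We do not improve the logarithmic dependence of the width on $L$ that \cite{frei} obtain for small $\theta$.

\subsection{Additional Related Work}

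The guarantee of \cite{frei} uses $\tilde O(\mathrm{poly}(1/\gamma)\,\eps^{-4})$ samples. Sharper upper bounds under a margin condition on the neural tangent kernel \cite{jacot} were later obtained for shallow networks \cite{ji} and for deep plain networks \cite{chenz,li}. For example, Li et al.\ \cite{li} obtain the rate $\tilde O(L^6/(\gamma^2n))$. That margin is a property of the architecture as well as of the data, so such bounds do not compare architectures on a fixed class of problems.

The closest work on the comparison itself is by Huang et al.\ \cite{huang}. They show that the normalized tangent kernel of a plain network degenerates as $L\to\infty$, and that the kernel of a $1/L$-scaled residual network does not. Related infinite-depth limits appear in \cite{hayou,xiao,radha}. Terj\'ek and Gonz\'alez-S\'anchez \cite{terjek} give precise finite-depth estimates for the plain kernel, and Belfer et al.\ \cite{belfer} study the spectrum of residual kernels. Yu et al.\ \cite{yu} prove that a constant branch scale makes residual networks asymptotically unlearnable. This does not contradict Theorem \ref{thm:values}: their branches end in a centered random matrix, and ours end in a ReLU. Chen et al.\ \cite{chenw} bound convergence rates for general connectivity patterns. To our knowledge, none of these works gives matching bounds on the number of samples that gradient descent needs at a given depth.

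We use several existing ideas. The kernel recursion follows \cite{cho,daniely,jacot}. The roles of $K(0)$, $K'(0)$ and $K(1)$ for an inner product kernel $K$ are familiar from high-dimensional kernel regression \cite{karoui,liang}. Convergence to the kernel is known asymptotically for general architectures \cite{yang} and at polynomial width for plain networks \cite{arora}. Our polynomial bound for all skip patterns combines the Gaussian conditioning used in those papers with the sparse perturbation method of Allen-Zhu et al.\ \cite{allen}. The optimization argument is of perceptron type, as in \cite{ji}, and the passage to the test error is the PAC-Bayes margin argument of \cite{langford}. The hard distribution is modeled on the spurious correlation example of Sagawa et al.\ \cite{sagawa}.

\section{Network Architecture and Optimization Problem}

The letters $c,C$ denote positive absolute constants that may change from line to line. We write $a\lesssim b$ for $a\le Cb$, and $a\asymp b$ if $a\lesssim b\lesssim a$. An unmarked norm is the Euclidean norm of a vector or the operator norm of a matrix. Let $\sigma(z)=\max\{z,0\}$.

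A \emph{wiring} of depth $L\ge2$ is a strictly lower triangular matrix $A\in[0,\infty)^{L\times L}$ whose rows $2,\dots,L$ are nonzero. Let the width $m$ be even, and let $W_1\in\R^{d\times m}$ and $W_2,\dots,W_L\in\R^{m\times m}$. The network is
\[
u_1=x,\qquad u_l=\sum_{j<l}A_{lj}h_j\ \ (l\ge2),\qquad z_l=W_l^\top u_l,\qquad h_l=\sigma(z_l),\qquad f_W(x)=v^\top h_L,
\]
where $v=(1,\dots,1,-1,\dots,-1)^\top$ is fixed and has $m/2$ entries of each sign. We always normalize the wiring so that
\begin{equation}\label{eq:norm}
\sum_jA_{lj}^2+\frac1\pi\sum_{j\ne k}A_{lj}A_{lk}=1\qquad(2\le l\le L).
\end{equation}
This makes $\|u_l\|\approx1$ at initialization, and it implies $\sum_jA_{lj}^2\le1\le\sum_jA_{lj}\le\sqrt\pi$. For $l<L$, dividing row $l$ and multiplying column $l$ by the same positive number does not change the map $W\mapsto f_W$. Imposing \eqref{eq:norm} row by row therefore only rescales the output, making it of order one at initialization.

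We have three examples in mind.
\begin{itemize}
\item The \emph{residual network with scale $\theta$} has $x_1=\sigma(W_1^\top x)$ and $x_l=x_{l-1}+\theta\sigma(W_l^\top x_{l-1})$ for $2\le l<L$. Its output is proportional to $v^\top\sigma(W_L^\top x_{L-1})$. This is the network of \cite{frei}, with their $L+1$ renamed $L$. For $\theta\le1/L$, normalization divides the output by a number in $[1,e]$.
\item The \emph{plain network} has $u_l=h_{l-1}$. It is the limit of the normalized residual wiring as $\theta\to\infty$, and we refer to it as the case $\theta=\infty$.
\item The \emph{single-skip network}, for $L\ge3$, is plain except that $u_L$ is proportional to $h_1+h_{L-1}$.
\end{itemize}

Let $\Sigma_l$ be the diagonal matrix of gates $\mathbf 1(z_{l,i}>0)$. Backpropagation gives
\begin{equation}\label{eq:grad}
\nabla_{W_l}f_W(x)=u_lb_l^\top,\qquad b_l=\Sigma_lg_l,\qquad g_L=v,\qquad g_l=\sum_{k>l}A_{kl}W_kb_k\ \ (l<L).
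\end{equation}

Given i.i.d.\ samples $(x_i,y_i)_{i=1}^n$ from a distribution $\calD$, we train all the matrices on the cross-entropy loss:
\[
L_S(W)=\frac1n\sum_{i=1}^n\log\big(1+e^{-y_if_W(x_i)}\big),\qquad W^{(k+1)}=W^{(k)}-\frac{2\eta}m\nabla L_S(W^{(k)})\quad(0\le k<T).
\]
Write $f_k=f_{W^{(k)}}$ and $\psi(q)=1/(1+e^q)$. The surrogate training error of \cite{cao,frei} and the test error are
\[
\calE_S(W)=\frac1n\sum_{i=1}^n\psi(y_if_W(x_i)),\qquad \err(f)=\PP_{(x,y)\sim\calD}(yf(x)\le0).
\]

\section{Main Theory}

We begin with the quantities that summarize a wiring. Let
\[
\kappa(t)=\frac{\sqrt{1-t^2}+(\pi-\arccos t)\,t}\pi,\qquad\text{so that}\qquad\kappa'(t)=1-\frac{\arccos t}\pi,\quad\kappa''(t)=\frac1{\pi\sqrt{1-t^2}}.
\]
For unit vectors $x,x'$ and $w\sim N(0,I_d)$ we have $\kappa(\ip x{x'})=2\E[\sigma(w^\top x)\sigma(w^\top x')]$ and $\kappa'(\ip x{x'})=2\PP(w^\top x>0,\,w^\top x'>0)$ \cite{cho}. Define functions on $[-1,1]$ by $\rho_1(t)=t$ and
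\begin{equation}\label{eq:kernel}
\rho_l=1-\sum_{j<l}A_{lj}^2\big(1-\kappa(\rho_j)\big)\ \ (l\ge2),\qquad K_l=\kappa'(\rho_l)\Big(\rho_l+\sum_{j<l}A_{lj}^2K_j\Big)\ \ (l\ge1).
\end{equation}
The function $K=K_L$ is the tangent kernel of the wiring. Put
\[
\lambda=K'(0),\qquad V=K(1)-K(0),\qquad\Lambda=\frac V\lambda,\qquad\Gamma=\frac{K(1)}\lambda,\qquad H=1+\log\frac{K'(1/2)}\lambda .
\]
Lemma \ref{lem:shape} shows that $1\le\Lambda\le\Gamma<\infty$ and $1\le H\le1+\log\Lambda$. So $H$ is at most a logarithmic factor, and in our three examples it is bounded.

The data assumption is the one used in \cite{cao,frei}, based on the function class of \cite{rahimi}. It does not involve the architecture.

\begin{assumption}[Margin]\label{ass:margin}
The distribution $\calD$ is supported on $S^{d-1}\times\{\pm1\}$. There are $\gamma\in(0,1]$ and a measurable $a:\R^d\to[-1,1]$ such that $y\,\E_{w\sim N(0,I_d)}[a(w)\sigma(w^\top x)]\ge\gamma$ on the support of $\calD$.
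\end{assumption}

For a failure probability $\delta\in(0,1)$, let $\Xi=\log\big(en(1+T/\Gamma)/\delta\big)$.

\begin{assumption}[Initialization, step size and width]\label{ass:alg}
The entries of $W^{(0)}$ are independent $N(0,2/m)$ variables, independent of the sample. The step size satisfies $0<\eta\le1/K(1)$. The width satisfies $m\ge(L\Gamma\Xi/\gamma)^{C_0}$, where $C_0$ is a sufficiently large absolute constant.
\end{assumption}

The width condition does not involve $d$, and it allows $n$ and $T$ to be exponential in a power of $m$.

\begin{theorem}[Upper bound]\label{thm:upper}
For every wiring, under Assumptions \ref{ass:margin} and \ref{ass:alg}, with probability at least $1-\delta$,
\[
\frac1T\sum_{k<T}\calE_S(W^{(k)})\le\frac{CH\Xi}{\lambda\gamma^2\eta T}
\qquad\text{and}\qquad
\err(f_k)\le C\calE_S(W^{(k)})+\frac{CH\Lambda\Xi^3}{\gamma^2n}\quad\text{for all }k\le T.
\]
\end{theorem}

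For the converse we use the following distribution $\calD_{\gamma,\eps,d}$. Draw independently a uniform label $y\in\{\pm1\}$, a sign $s$ with $\PP(s=-1)=8\eps$, and a uniform unit vector $\zeta\in\R^{d-2}$. Set
\begin{equation}\label{eq:hard}
x=y\,\big(3\gamma,\ 4\gamma s,\ \sqrt{1-25\gamma^2}\,\zeta\big).
\end{equation}
The first coordinate determines the label. The second is slightly larger, but it is misleading on the \emph{rare} examples, those with $s=-1$.

\begin{theorem}[Lower bound]\label{thm:lower}
There are absolute constants $c,C>0$ such that the following holds for every wiring. Let $\eps\le c$, $\gamma^2\le c/H$ and $d\ge C\gamma^{-4}\log(en)$. Then $\calD=\calD_{\gamma,\eps,d}$ satisfies Assumption \ref{ass:margin} with margin $\gamma$. Suppose that Assumption \ref{ass:alg} holds with $\delta=1/10$, and that
\[
n\le\frac{c\Lambda}{\gamma^2\eps}\qquad\text{or}\qquad T\le\frac{c\Gamma}{\gamma^2\eps}.
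\]
Then, with the expectation taken over the sample and the initialization,
\[
\E\Big[\min_{k\le T}\ \inf_{b\in\R}\ \err(f_k-b)\Big]\ge\eps .
\]
\end{theorem}

These two theorems reduce the comparison of architectures to the scalar recursion \eqref{eq:kernel}. The next theorem solves it for our examples, uniformly in $\theta$ and $L$.

\begin{theorem}\label{thm:values}
Let $L\ge3$.
\begin{enumerate}
\item[(i)] For the residual network with scale $\theta\in(0,\infty]$, we have $H\asymp1$,
\[
\Lambda\asymp1+\min\{\theta,L\},\qquad\text{and}\qquad c\,e^{cL\min\{\theta,1/\theta\}}\le\frac\Gamma\Lambda\le C\,e^{CL\min\{\theta,1/\theta\}}.
\]
\item[(ii)] For the single-skip network, $H\asymp\Lambda\asymp\Gamma\asymp1$.
\end{enumerate}
\end{theorem}

\begin{corollary}\label{cor:main}
Let $\eps,\delta\in(0,1)$ and $\varrho=\log(e\Lambda/(\gamma\eps\delta))$. Take
\[
\eta=\frac1{K(1)},\qquad n=\Big\lceil\frac{C\Lambda\varrho^4}{\gamma^2\eps}\Big\rceil,\qquad T=\Big\lceil\frac{C\Gamma\varrho^2}{\gamma^2\eps}\Big\rceil .
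\]
Under Assumptions \ref{ass:margin} and \ref{ass:alg}, with probability at least $1-\delta$, the iterate with the smallest $\calE_S$ has test error at most $\eps$. For $\eps\le c$ and $\gamma^2\le c/H$, both $n$ and $T$ are optimal up to powers of $\varrho$, in the sense of Theorem \ref{thm:lower}. In particular, up to such factors, the complexities are $1/(\gamma^2\eps)$ times the following.
\begin{center}
\begin{tabular}{lcc}
\hline
Architecture & Samples & Iterations\\
\hline
Residual, $\theta\le1/L$ & $1$ & $1$\\
Residual, $1/L\le\theta\le1$ & $1$ & $e^{\Theta(\theta L)}$\\
Residual, $1\le\theta\le L$ & $\theta$ & $\theta\,e^{\Theta(L/\theta)}$\\
Plain, or residual with $\theta\ge L$ & $L$ & $L$\\
Single-skip & $1$ & $1$\\
\hline
\end{tabular}
\end{center}
\end{corollary}

The distribution \eqref{eq:hard} does not depend on the wiring. Fix small $\gamma$ and $\eps$, and take $d\asymp\gamma^{-4}\log(L/(\gamma\eps))$. On this one problem a wide plain network needs $\Omega(L)$ samples, while a wide residual network with any $\theta\le1$ needs $O(1)$.

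The table has the following interpretation. In a plain network the representations of two inputs approach each other only through the nonlinearity, which also erases their dependence on the original angle. The result is $V\asymp L$ and $\lambda\asymp1$. In a residual network, the positive means of the branches add up and pull the representations together at a geometric rate. The gates of the two inputs then mostly agree, and later layers erase little. Both $V$ and $\lambda$ shrink by the same factor, which cancels in $\Lambda$ but not in $\Gamma$. In the single-skip network the gates of the last layer see $h_1$ directly, and the deep stack acts as a quickly trained bias for that layer. This raises $\lambda$ to order $L$.

\section{Proof Sketch of the Main Theory}

We state four key lemmas, which are proved in Appendix \ref{app:key}. The complete proofs of the main results are in Appendix \ref{app:main}.

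The first lemma compares the network with its kernel at a width polynomial in $L$, uniformly over wirings.

\begin{lemma}[Finite width]\label{lem:width}
There is an absolute constant $c_0>0$ such that the following holds when $m\ge C$ and $L\le m^{c_0}$. Let $\calW=\{W:\|W-W^{(0)}\|_F\le m^{c_0-1/2}\}$. Call a pair of unit vectors $(x,x')$ \emph{good} if $\|u_L\|\le2$ at $W^{(0)}$ for both inputs and
\[
\Big|\frac2m\ip{\nabla f_W(x)}{\nabla f_{W'}(x')}-K(\ip x{x'})\Big|\le m^{-c_0}\qquad\text{for all }W,W'\in\calW.
\]
Then each fixed pair is good with probability at least $1-\exp(-m^{c_0})$.
\end{lemma}

Given the first $L-1$ layers, $f_0(x)$ has mean zero and is a $\sqrt2\|u_L\|$-Lipschitz function of $m$ standard Gaussians. Hence
\begin{equation}\label{eq:tail}
\PP\big(|f_0(x)|>t,\ \|u_L\|\le2\big)\le2e^{-t^2/16}.
\end{equation}

The second lemma shows that the single coefficient $\lambda$ controls the kernel from both sides.

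\begin{lemma}[Shape of the kernel]\label{lem:shape}
For every wiring:
\begin{enumerate}
\item[(i)] $K$ is a power series with nonnegative coefficients, $1\le K(1)\le L$, $\lambda>0$, $1\le\Lambda\le\Gamma$ and $1\le H\le1+\log\Lambda$;
\item[(ii)] $|K'(t)|\le C\lambda$ for $|t|\le1/(2H)$;
\item[(iii)] $K-(c\lambda/H)\kappa$ has nonnegative coefficients.
\end{enumerate}
\end{lemma}

We follow gradient descent through the total weight that it has placed on each example. Define
\[
\alpha_i^k=\frac\eta n\sum_{k'<k}\psi(y_if_{k'}(x_i)),\qquad G_k(x)=\sum_i\alpha_i^ky_iK(\ip{x_i}x),\qquad Q(\alpha)=\sum_{i,j}\alpha_i\alpha_jy_iy_jK(\ip{x_i}{x_j}),
\]
and let $\xi_i=|f_0(x_i)|$.

\begin{lemma}[Trajectory]\label{lem:traj}
Under Assumptions \ref{ass:margin} and \ref{ass:alg}, the following holds with probability at least $1-\delta/4$. All pairs $(x_i,x_j)$ are good, all $\xi_i\le8\Xi$, and for all $k\le T$,
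\begin{equation}\label{eq:alpha}
\|\alpha^k\|_1\le\frac{CH\Xi}{\lambda\gamma^2},\qquad Q(\alpha^k)\le\frac{CH\Xi^2}{\lambda\gamma^2}.
\end{equation}
Moreover, for all $k\le T$ and every $x$ such that all pairs $(x,x_i)$ are good,
\begin{equation}\label{eq:lin}
|f_k(x)-f_0(x)-G_k(x)|\le\min\{1,\ \lambda\gamma^2\|\alpha^k\|_1\}.
\end{equation}
\end{lemma}

The last lemma is the source of the lower bound. It limits the share of the weight that any one example can receive.

\begin{lemma}[Weights stay spread out]\label{lem:spread}
Suppose that Assumption \ref{ass:alg} and the conclusions of Lemma \ref{lem:traj} hold. Suppose also that $|\ip{x_i}{x_j}|\le26\gamma^2\le1/(2H)$ for $i\ne j$, that each label occurs at least $n/4$ times, and that $\sum_i\xi_i\le C_1n$. Then for all $i$ and all $k\le T$,
\[
\alpha_i^k\le C_2\,e^{\xi_i}\,\frac{\|\alpha^k\|_1}n\Big(1+\gamma^2\min\Big\{\frac n\Lambda,\frac T\Gamma\Big\}\Big),
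\]
where $C_2$ depends only on $C_1$.
\end{lemma}

\begin{proof}[Proof sketch of Theorem \ref{thm:upper}]
The sum of the surrogate errors equals $\|\alpha^T\|_1/\eta$, which \eqref{eq:alpha} bounds. For the test error we split $K$ into the constant $K(0)$ and a kernel with diagonal $V$. The constant may be exponentially larger than $V$, but it contributes only one scalar parameter to the classifier. A margin bound therefore involves $VQ(\alpha^k)\lesssim H\Lambda\Xi^2/\gamma^2$ in place of $K(1)Q(\alpha^k)$.
\end{proof}

\begin{proof}[Proof sketch of Theorem \ref{thm:lower}]
Every common training example pushes the prediction on rare test points in the wrong direction. To overcome this, the rare training examples must hold a constant share of $\|\alpha^k\|_1$. They form only an $O(\eps)$ fraction of the sample, so by Lemma \ref{lem:spread} this requires $\eps\gamma^2\min\{n/\Lambda,T/\Gamma\}\gtrsim1$.
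\end{proof}

\begin{proof}[Proof sketch of Theorem \ref{thm:values}]
The quantities $K_l(t)$, $K_l'(t)$ and $K_l(1)-K_l(t)$ are governed by the same linear recursion in $l$, with different source terms. We estimate its products of multipliers up to absolute constants, and then sum the three sources.
\end{proof}

\section{Conclusions}

For wide ReLU networks, two numbers computed from the wiring determine the worst-case sample and iteration complexity of gradient descent up to logarithmic factors. They confirm the advantage of residual networks suggested in \cite{frei} and show that it is a factor of $L$. They also separate its two causes: skip connections keep the sample size bounded, and small branches keep the training time bounded. Our analysis does not cover widths below the threshold of Assumption \ref{ass:alg}, larger step sizes, or skip connections with negative weights. It would be especially interesting to know whether unscaled residual networks keep their depth-independent sample complexity at widths polynomial in $L$.

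\appendix

\section{Proofs of Main Theorems and Corollaries}\label{app:main}

\subsection{Proof of Theorem \ref{thm:upper}}

We work on the event of Lemma \ref{lem:traj}. The first claim follows from \eqref{eq:alpha} and the identity $\|\alpha^T\|_1=\eta\sum_{k<T}\calE_S(W^{(k)})$.

Call $x$ \emph{regular} if all pairs $(x,x_i)$ are good and $|f_0(x)|\le8\Xi$. The training inputs are regular. By Lemma \ref{lem:width}, \eqref{eq:tail} and the width condition, the expected $\calD$-mass of the irregular inputs is at most $n\exp(-m^{c_0})+2e^{-4\Xi^2}\le\delta/(4n)$. By Markov's inequality, this mass is at most $1/n$ with probability at least $1-\delta/4$.

By Lemma \ref{lem:shape}(i), expanding in monomials gives a map $\Phi$ from $S^{d-1}$ to the unit sphere of $\ell^2$ with $K(\ip x{x'})=K(0)+V\ip{\Phi(x)}{\Phi(x')}$. Thus $G_k=b+\ip w\Phi$, where $b\in\R$ and $w=V\sum_i\alpha_i^ky_i\Phi(x_i)$. By \eqref{eq:alpha},
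\[
\|w\|^2\le VQ(\alpha^k)\le D^2:=CH\Lambda\Xi^2/\gamma^2,
\]
and we may assume $D\ge\Xi$. Let $\bar f_0$ be $f_0$ clipped to $[-8\Xi,8\Xi]$, and put $g=\bar f_0+b+\ip w\Phi$. By \eqref{eq:lin}, $|f_k-g|\le1$ at regular inputs.

Let $\bar b$ be $b$ clipped to have absolute value at most $D+8\Xi+4$, and define $\bar g$ with $\bar b$ in place of $b$. If $\bar b\ne b$, then $g$ and $\bar g$ everywhere have the same sign and absolute value at least $4$. So the events $\{yg\le1\}$ and $\{yg\le3\}$ do not change when $g$ is replaced by $\bar g$. Also $\|(w,\bar b)\|^2\le CD^2$.

We use the following PAC-Bayes inequality \cite{catoni}. Fix a $\{0,1\}$-valued loss and a prior $\pi_0$ that do not depend on the sample. With probability at least $1-\delta/4$, the risk $R$ and empirical risk $\hat R$ of every posterior $\pi_1$ satisfy
\[
R(\pi_1)\le2\hat R(\pi_1)+\frac2n\Big(\mathrm{KL}(\pi_1\|\pi_0)+\log\frac4\delta\Big).
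\]
(For each hypothesis, $\E\exp(n(1-e^{-1})R-n\hat R)\le1$. The inequality follows by Markov's inequality and a change of measure.)

Condition on $W^{(0)}$. The hypotheses are pairs $(w',b')$, with loss $\mathbf 1\{y(\bar f_0(x)+b'+\ip{w'}{\Phi(x)})\le2\}$. Under $\pi_0$ all coordinates are independent $N(0,1/(4\Xi))$ variables, and $\pi_1$ is $\pi_0$ shifted by $(w,\bar b)$. Then $\mathrm{KL}(\pi_1\|\pi_0)=2\Xi\|(w,\bar b)\|^2\le C\Xi D^2$. At each fixed $x$, the prediction under $\pi_1$ is $\bar g(x)$ plus $N(0,1/(2\Xi))$ noise. This noise exceeds $1$ with probability at most $e^{-\Xi}\le1/n$. Therefore
\begin{align*}
\err(f_k)&\le\PP_\calD(yg(x)\le1)+\tfrac1n\le R(\pi_1)+\tfrac2n,\\
\hat R(\pi_1)&\le\tfrac1n\#\{i:y_ig(x_i)\le3\}+\tfrac1n\le\tfrac1n\#\{i:y_if_k(x_i)\le4\}+\tfrac1n\le(1+e^4)\calE_S(W^{(k)})+\tfrac1n.
\end{align*}
Combining these bounds proves the second claim for all $k\le T$ at once. \qed

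\subsection{Proof of Theorem \ref{thm:lower}}

For $a(w)=\operatorname{sign}(w_1)$, the expectation $\E[a(w)\sigma(w^\top x)]$ is the first coordinate of $x$ divided by $\sqrt{2\pi}$. Since $3>\sqrt{2\pi}$, Assumption \ref{ass:margin} holds. We take $c$ small enough that $26\gamma^2\le1/(2H)$.

Let $x^\circ=(3\gamma,-4\gamma,\sqrt{1-25\gamma^2}\,\zeta_0)$, with $\zeta_0$ a fresh uniform unit vector. Let $I$ be the set of indices of the rare training examples. Consider the following events.
\begin{enumerate}
\item[(a)] The conclusions of Lemma \ref{lem:traj} hold, and all pairs $(\pm x^\circ,x_i)$ are good.
\item[(b)] $|\ip{\zeta_i}{\zeta_j}|\le\gamma^2$ for $0\le i<j\le n$.
\item[(c)] $\sum_ie^{\xi_i}\le C_1n$ and $\sum_{i\in I}e^{\xi_i}\le C_1\eps n$.
\item[(d)] Either $C_1\eps n<1$, or each label occurs at least $n/4$ times.
\end{enumerate}
Event (a) fails with probability at most $1/20$ by Lemmas \ref{lem:width} and \ref{lem:traj}. So does (b), because each inequality in it fails with probability at most $2e^{-(d-2)\gamma^4/2}$. By \eqref{eq:tail}, $\E[e^{\xi_i}\mathbf 1(\|u_L(x_i)\|\le2)\mid x_i]\le C$. Markov's inequality then shows that, for a large absolute constant $C_1$, the probability that (a) holds and (c) fails is at most $1/20$. Finally, if $C_1\eps n\ge1$ then $n\ge1/(C_1c)$. So for small $c$, Hoeffding's inequality shows that (d) fails with probability at most $1/20$.

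Swapping the two halves of the columns of $W_L^{(0)}$ changes $f_0$ into $-f_0$. Hence $f_0(x^\circ)\le f_0(-x^\circ)$ with probability at least $1/2$. With probability at least $1/4$, this inequality and (a)--(d) all hold. We assume them from now on.

We claim that
\begin{equation}\label{eq:share}
\sum_{i\in I}\alpha_i^k\le2C_1C_2c\,\|\alpha^k\|_1\qquad(k\le T).
\end{equation}
If $C_1\eps n<1$, then (c) forces $I$ to be empty. Otherwise (a)--(d) give the hypotheses of Lemma \ref{lem:spread}. That lemma and (c) bound the left side by $C_1C_2\eps(1+\gamma^2\min\{n/\Lambda,T/\Gamma\})\|\alpha^k\|_1$, and the claim follows from the hypotheses of the theorem.

Let $K_{\rm odd}(t)=K(t)-K(-t)$. By Lemma \ref{lem:shape}, $2\lambda t\le K_{\rm odd}(t)\le C\lambda t$ for $0\le t\le26\gamma^2$. By (b), the number $y_i\ip{x_i}{x^\circ}$ lies in $[-8\gamma^2,-6\gamma^2]$ for $i\notin I$ and in $[24\gamma^2,26\gamma^2]$ for $i\in I$. Using \eqref{eq:lin} at $\pm x^\circ$,
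\begin{align*}
f_k(x^\circ)-f_k(-x^\circ)&\le\sum_i\alpha_i^kK_{\rm odd}(y_i\ip{x_i}{x^\circ})+2\lambda\gamma^2\|\alpha^k\|_1\\
&\le\lambda\gamma^2\Big(-10\|\alpha^k\|_1+C\sum_{i\in I}\alpha_i^k\Big).
\end{align*}
By \eqref{eq:share}, this is at most $0$ for all $k\le T$ once $c$ is small.

If $f_k(x^\circ)\le f_k(-x^\circ)$, then for every $b$ the function $f_k-b$ errs on at least one of $(x^\circ,+1)$ and $(-x^\circ,-1)$. A draw from $\calD$ is rare with probability $8\eps$, and it then has each of these two forms with probability $1/2$. Hence
\[
\min_{k\le T}\inf_b\err(f_k-b)\ge4\eps\,\PP_{\zeta_0}\big(f_k(x^\circ)\le f_k(-x^\circ)\text{ for all }k\le T\big).
\]
The expectation of the right side is at least $\eps$. \qed

\subsection{Proof of Theorem \ref{thm:values}}

Put $\beta=\theta^2/(1+\theta^2)$ and $\tau=\theta/(1+\theta^2)\asymp\min\{\theta,1/\theta\}$, with $\beta=1$ and $\tau=0$ when $\theta=\infty$. The normalized residual wiring is given by $u_2=h_1$ and
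\[
u_{l+1}=\sqrt{\nu_l}\,\big(\sqrt{1-\beta}\,u_l+\sqrt\beta\,h_l\big),\qquad\nu_l=\Big(1+\frac{2\tau}\pi\sum_jA_{lj}\Big)^{-1}\qquad(l\ge2).
\]
Since $1\le\sum_jA_{lj}\le\sqrt\pi$, we have $\log(1/\nu_l)\asymp\tau$. Let $N_l=\prod_{j=2}^{l-1}\nu_j$.

Fix $t\in[0,1/2]$, and evaluate all functions at $t$ unless indicated otherwise. For $l\ge2$ we have $\rho_l\in[1/\pi,1)$. Let $\varphi_l=\arccos\rho_l\in(0,\pi/2)$ and $w_l=1-\rho_l\asymp\varphi_l^2$. Let $Z_l=\sum_jA_{lj}^2K_j$. Then \eqref{eq:kernel} gives $\rho_2=\kappa(t)$, $Z_2=t\kappa'(t)$ and
\begin{equation}\label{eq:res}
w_{l+1}=\nu_l\big[(1-\beta)w_l+\beta(1-\kappa(\rho_l))\big],\qquad Z_{l+1}=\nu_l\big[(1-\beta)Z_l+\beta K_l\big],\qquad K_l=\kappa'(\rho_l)(\rho_l+Z_l).
\end{equation}

\paragraph{The angles.} We have $1-\kappa(\cos\varphi)=(1-\cos\varphi)(1-e(\varphi))$, where
\[
e(\varphi)=\frac{\sin\varphi-\varphi\cos\varphi}{\pi(1-\cos\varphi)}=\frac{2\varphi}{3\pi}+O(\varphi^2).
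\]
On $(0,\pi/2]$ we have $e(\varphi)\asymp\varphi$, and $e(\varphi)\le\varphi/\pi\le1/2$ by convexity of $\kappa$. Define $s_l=\sqrt{N_l/w_l}$, so that $\varphi_l\asymp\sqrt{N_l}/s_l$ and $s_2\asymp1$. By \eqref{eq:res},
\[
(s_l/s_{l+1})^2=1-\beta e(\varphi_l).
\]
Hence $s_l\le s_{l+1}\le\sqrt2s_l$ and $s_{l+1}-s_l\asymp\beta\varphi_ls_l\asymp\beta\sqrt{N_l}$. Summing, and writing $D_l=\min\{l,1/\tau\}$, we obtain
\begin{equation}\label{eq:s}
s_l\asymp1+\beta D_l\asymp1+\min\{l,\theta\}.
\end{equation}
The second comparison uses $\beta/\tau=\theta$ when $\theta\le1$, and $\beta\asymp1$ and $1/\tau\asymp\theta$ when $\theta>1$.

It follows that, for $a\in[1/2,1]$ and $p\in[0,3]$,
\begin{equation}\label{eq:sum}
1+\beta\sum_{j=2}^{l-1}\Big(\frac{N_l}{N_j}\Big)^a\Big(\frac{s_j}{s_l}\Big)^p\asymp s_l.
\end{equation}
Indeed, the $j$-th term is at most $e^{-c\tau(l-j)}$, so the sum is $O(D_l)$. If $D_l\ge4$, each of the last $\lfloor D_l/2\rfloor$ terms is of order one. If $D_l<4$, then $s_l\asymp1$.

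\paragraph{A linear recursion.} Let $\chi_l=\nu_l(1-\beta\varphi_l/\pi)\asymp1$. By the expansion of $e(\varphi)$,
\[
\log(1-\beta\varphi_l/\pi)=3\log(s_l/s_{l+1})+O(\beta\varphi_l^2).
\]
The errors are summable, because $\sum_l\beta\varphi_l^2\lesssim\sum_l(s_{l+1}-s_l)/(s_ls_{l+1})\lesssim1$. Therefore
\begin{equation}\label{eq:prod}
\prod_{r=j}^{l-1}\chi_r\asymp\frac{N_l}{N_j}\Big(\frac{s_j}{s_l}\Big)^3.
\end{equation}
Differentiating \eqref{eq:res} gives $\rho_{l+1}'=\chi_l\rho_l'$. Since $\rho_2'\asymp1$, we get $\rho_l'\asymp N_l/s_l^3$.

Now suppose that sequences $X_l,Y_l,S_l$ satisfy
\[
Y_l=\kappa'(\rho_l)X_l+S_l,\qquad X_{l+1}=\nu_l\big[(1-\beta)X_l+\beta Y_l\big],\qquad0\le X_2\lesssim1,\qquad S_l\asymp N_l^as_l^{-p},
\]
with $a\in\{0,1/2\}$ and $p\in\{0,1\}$. Then $X_{l+1}=\chi_lX_l+\nu_l\beta S_l$. Unrolling this with \eqref{eq:prod}, and then using \eqref{eq:sum}, gives
\begin{equation}\label{eq:Y}
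Y_l\asymp X_2\frac{N_l}{s_l^3}+S_l\Big[1+\beta\sum_{j=2}^{l-1}\Big(\frac{N_l}{N_j}\Big)^{1-a}\Big(\frac{s_j}{s_l}\Big)^{3-p}\Big]\asymp s_lS_l.
\end{equation}

\paragraph{Three applications.} First take $X_l=Z_l$ and $Y_l=K_l$, so that $S_l=\kappa'(\rho_l)\rho_l\asymp1$. Then \eqref{eq:Y} gives $K_l(t)\asymp s_l$, and so $\rho_l+Z_l\asymp s_l$. At the argument $1$ we have $Z_2(1)=1$, $Z_{l+1}(1)=\nu_l(Z_l(1)+\beta)$ and $K_l(1)=1+Z_l(1)$. So \eqref{eq:sum} gives $K_l(1)\lesssim s_l$. As $K_l(1)\ge K_l(t)$, we conclude that $K_l(1)\asymp s_l$.

Next take $X_l=Z_l'$ and $Y_l=K_l'$. Since $\kappa''(\rho_l)\asymp1/\varphi_l$,
\[
S_l=\big[\kappa''(\rho_l)(\rho_l+Z_l)+\kappa'(\rho_l)\big]\rho_l'\asymp\frac{s_l}{\varphi_l}\cdot\frac{N_l}{s_l^3}\asymp\frac{\sqrt{N_l}}{s_l}.
\]
Thus $K_l'(t)\asymp\sqrt{N_l}$.

Finally take $X_l=Z_l(1)-Z_l(t)$ and $Y_l=K_l(1)-K_l(t)$. Then
\[
S_l=\frac{\varphi_l}\pi K_l(1)+\kappa'(\rho_l)w_l\asymp\varphi_ls_l\asymp\sqrt{N_l}.
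\]
Thus $K_l(1)-K_l(t)\asymp s_l\sqrt{N_l}$.

Taking $l=L$ and $t\in\{0,1/2\}$, we find $H\asymp1$, $\Lambda\asymp s_L$ and $\Gamma\asymp s_L/\sqrt{N_L}$. Part (i) follows from \eqref{eq:s} and $\log(1/N_L)\asymp\tau L$.

\paragraph{The single-skip network.} Here $u_L=a(h_1+h_{L-1})$ with $a^2=1/(2+2/\pi)$. The first $L-1$ layers are plain, so $K_{L-1}(0)\asymp L$ by the first application above. Every term in the derivative of \eqref{eq:kernel} at $0$ is nonnegative. Also $\kappa''\ge1/\pi$ and $\rho_L'(0)\ge a^2\kappa'(0)=a^2/2$. Hence
\[
\lambda\ge\kappa''(\rho_L(0))\,\rho_L'(0)\,a^2K_{L-1}(0)\gtrsim L\ge K(1).
\]
So $\Gamma\lesssim1$, and Lemma \ref{lem:shape}(i) gives part (ii). \qed

\subsection{Proof of Corollary \ref{cor:main}}

With the stated $n$ and $T$ we have $H\le\varrho$ and $\Xi\lesssim\varrho+\log C$, with an implied constant independent of $C$. Here it matters that $T$ enters $\Xi$ only through $T/\Gamma$. Since $\lambda\eta=1/\Gamma$, Theorem \ref{thm:upper} bounds the test error of the selected iterate by an absolute constant times
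\[
\frac{H\Gamma\Xi}{\gamma^2T}+\frac{H\Lambda\Xi^3}{\gamma^2n}.
\]
For large $C$ this bound is at most $\eps$. Optimality is Theorem \ref{thm:lower}, and the table follows from Theorem \ref{thm:values}. \qed

\section{Proofs of Key Lemmas}\label{app:key}

\subsection{Proof of Lemma \ref{lem:width}: finite width}

Here and in Appendix \ref{app:tech}, the letter $P$ denotes a quantity bounded by $(L\log m)^C$, which may change from line to line. The exponents $C$ do not depend on $c_0$. We choose $c_0\le1/100$ so small that every such $P$ is at most $m^{1/100}$ for large $m$. The phrase ``with high probability'' means with failure probability at most $Pe^{-c\sqrt m}$. We freely use standard Gaussian concentration, Bernstein and net estimates \cite{vershynin}. In particular, $\|W_l^{(0)}\|\le3$ for all $l\ge2$ with high probability.

Put $s=\lfloor m^{4/5}\rfloor$. Unmarked quantities are evaluated at $W^{(0)}$ and $x$, and primed vectors and matrices at $W^{(0)}$ and $x'$. We write $\rho_l$ for $\rho_l(\ip x{x'})$. Square brackets denote restriction to a set of coordinates.

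Stack the layers into vectors $z,g,b\in\R^{mL}$ and a diagonal matrix $\Sigma$. Let $M$ be the strictly lower triangular block matrix with blocks $A_{lj}W_l^\top$. With $z^{\rm in}=(W_1^\top x,0,\dots,0)$ and $\bar v=(0,\dots,0,v)$, the forward and backward passes read
\[
z=z^{\rm in}+M\sigma(z),\qquad g=\bar v+M^\top\Sigma g,\qquad b=\Sigma g.
\]
Define $J=(I-M\Sigma)^{-1}M$. Then
\[
(I-M\Sigma)^{-1}=I+J\Sigma,\qquad(I-M^\top\Sigma)^{-1}=I+J^\top\Sigma,\qquad(I-M^\top\Sigma)^{-1}M^\top=J^\top.
\]
We need two technical lemmas, which are proved in Appendix \ref{app:tech}.

\begin{lemma}\label{lem:forward}
With high probability, the following hold for all $l$.
\begin{enumerate}
\item[(i)] $\|u_l\|$ and $\|h_l\|$ equal $1+O(Lm^{-1/4})$, and $\ip{u_l}{u_l'}=\rho_l+O(L^2m^{-1/4})$.
\item[(ii)] $\frac2m\tr\Sigma_l=1+O(m^{-1/4})$ and $\frac2m\tr(\Sigma_l\Sigma_l')=\kappa'(\rho_l)+O(Lm^{-1/8})$.
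\item[(iii)] At most $Cm^{3/4}$ coordinates of $z_l$ have absolute value at most $m^{-3/4}$.
\item[(iv)] $\|z_l[F]\|\le C\sqrt{s\log m/m}$ whenever $|F|\le s$, and $|v^\top h_L|\le\sqrt s$.
\end{enumerate}
\end{lemma}

\begin{lemma}\label{lem:jac}
With high probability, $\|J\|\le P$, and every set $F$ of at most $s$ coordinates satisfies $\|J[F,F]\|\le1/2$ and $\|g[F]\|\le Pm^{2/5}$.
\end{lemma}

We apply both lemmas to both inputs. In particular $\|b\|\le\|g\|\le P\sqrt m$.

\paragraph{Perturbing the forward pass.} Let $\tilde W\in\calW$, and mark the corresponding quantities with tildes. Put $r=m^{c_0-1/2}$ and $\Delta=\tilde z-z$. Since $\|A\|_F\le\sqrt L$, we have $\|\tilde M-M\|\le\sqrt Lr$. Let $F$ be the set of coordinates where $\tilde\Sigma$ and $\Sigma$ differ.

Suppose for the moment that $\|\Delta\|\le m^{-3/8}$. On $F$ we have $|\Delta_i|\ge|z_i|$, so Lemma \ref{lem:forward}(iii) gives
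\[
|F|\le CLm^{3/4}+m^{3/2}\|\Delta\|^2\le s.
\]
Write $\sigma(\tilde z)-\sigma(z)=(\Sigma+D)\Delta$, where $D$ is diagonal, supported on $F$, and $\|D\|\le1$. Subtracting the two forward equations gives
\[
\Delta=JD\Delta+e,\qquad e=(I+J\Sigma)\big[\tilde z^{\rm in}-z^{\rm in}+(\tilde M-M)\sigma(\tilde z)\big],\qquad\|e\|\le Pr.
\]
Restricting to $F$ and using $\|J[F,F]\|\le1/2$, we get $\|\Delta[F]\|\le2\|e\|$. Substituting this back gives $\|\Delta\|\le Pr\le m^{-3/8}/2$.

The vector $\Delta$ varies continuously along the segment from $W^{(0)}$ to $\tilde W$, and it starts at zero. So its norm never reaches $m^{-3/8}$. We conclude that $\|\Delta\|\le Pr$ and $|F|\le s$ for every $\tilde W\in\calW$.

\paragraph{Perturbing the backward pass.} Subtracting the two backward equations gives
\[
\tilde g-g=J^\top(\tilde\Sigma-\Sigma)\tilde g+\bar e,\qquad\bar e=(I+J^\top\Sigma)(\tilde M-M)^\top\tilde\Sigma\tilde g,\qquad\|\bar e\|\le Pr\|\tilde g\|.
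\]
Restricting to $F$ gives $\|\tilde g[F]\|\le2\|g[F]\|+2\|\bar e\|$. Therefore
\[
\|\tilde g-g\|\le Pm^{2/5}+Pr\big(\|g\|+\|\tilde g-g\|\big).
\]
Since $Pr\le1/2$ and $r\sqrt m\le m^{2/5}$, this yields $\|\tilde g-g\|\le Pm^{2/5}$. Hence $\|\tilde b-b\|\le\|\tilde g-g\|+\|g[F]\|\le Pm^{2/5}$. Also $\|\tilde u_l-u_l\|\le\|\Delta\|$. By \eqref{eq:grad},
\[
\|\nabla f_{\tilde W}(x)-\nabla f_{W^{(0)}}(x)\|_F\le Pm^{2/5},\qquad\|\nabla f_{W^{(0)}}(x)\|_F\le P\sqrt m.
\]
The same bounds hold for $x'$. So throughout $\calW\times\calW$, the normalized inner product in the lemma is within $Pm^{-1/10}$ of its value at initialization.

\paragraph{The value at initialization.} Swapping columns $i$ and $i+m/2$ of $W_L$ preserves the law of the weights, and it has the same effect on this value as flipping $v_i$ and $v_{i+m/2}$. We may therefore take $v=(\varsigma,-\varsigma)$, where $\varsigma$ consists of independent uniform signs. The bound $\|J\|\le P$ does not involve $v$, so $\|b\|,\|b'\|\le P\sqrt m$ still hold.

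For $k\ge2$, let $\Pi_k$ be the orthogonal projection onto the span of $u_k$ and $u_k'$. It is determined by the earlier layers, and the two forward passes depend on $W_k$ only through $\Pi_kW_k$. Hence we can write
\begin{equation}\label{eq:cond}
W_k=\Pi_kW_k+(I-\Pi_k)U_k,
\end{equation}
where the $U_k$ have independent $N(0,2/m)$ entries and are independent of each other, of $v$ and of the forward passes. The first term is determined by the forward passes. It follows that
\[
W_kb_k=U_kb_k-\Pi_kU_kb_k+\Pi_kW_kb_k .
\]
The last term is the image of $v$ under a linear map that depends only on the weights, has rank at most two, and has norm at most $P$. By Hoeffding's inequality its norm is at most $Pm^{1/4}$ with high probability.

Given the forward passes, $v$ and $(U_j)_{j>k}$, the vectors $b_k$ and $b_k'$ are fixed. The coordinate pairs of $(U_kb_k,U_kb_k')$ are then i.i.d.\ centered Gaussians, with covariance $2/m$ times the Gram matrix of $b_k,b_k'$. So with high probability $\|U_kb_k\|\le P\sqrt m$ and $\|\Pi_kU_kb_k\|\le Pm^{1/4}$, the same holds for $b_k'$, and for all $j,k>l$,
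\[
(U_kb_k)^\top\Sigma_l\Sigma_l'(U_jb_j')=\mathbf 1(j=k)\,\frac2m\tr(\Sigma_l\Sigma_l')\ip{b_k}{b_k'}+O(Pm^{3/4}).
\]
For $j=k$ this is Bernstein's inequality. For $j\ne k$ the left side is a centered Gaussian as a function of the matrix with the smaller index.

Put $\hat B_l=\frac2m\ip{b_l}{b_l'}$. By \eqref{eq:grad} and Lemma \ref{lem:forward}(ii), these numbers satisfy the recursion
\begin{equation}\label{eq:B}
B_L=\kappa'(\rho_L),\qquad B_l=\kappa'(\rho_l)\sum_{k>l}A_{kl}^2B_k
\end{equation}
up to an error $Pm^{-1/8}$ in each equation. For fixed $l<k$, the sum over increasing paths from $l$ to $k$ of the products of the squared entries of $A$ is at most one. This follows by induction on $k$ from $\sum_jA_{kj}^2\le1$. Since $0\le\kappa'\le1$, the errors at most add up. So $|\hat B_l-B_l|\le Pm^{-1/8}$, where $B_l$ is the exact solution of \eqref{eq:B}.

Expanding \eqref{eq:kernel} and \eqref{eq:B} as sums over paths shows that
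\begin{equation}\label{eq:KB}
K=\sum_{l=1}^L\rho_lB_l.
\end{equation}
Hence $\frac2m\ip{\nabla f_{W^{(0)}}(x)}{\nabla f_{W^{(0)}}(x')}=\sum_l\ip{u_l}{u_l'}\hat B_l=K(\ip x{x'})+O(Pm^{-1/8})$. The total error is at most $Pm^{-1/10}\le m^{-c_0}$, and the failure probability is at most $Pe^{-c\sqrt m}\le\exp(-m^{c_0})$. \qed

\subsection{Proof of Lemma \ref{lem:shape}: shape of the kernel}

The series of $\kappa$ and $\kappa'$ have nonnegative coefficients that sum to one, and $\kappa(0)=1/\pi$, $\kappa'(0)=1/2$. Since $\sum_jA_{lj}^2\le1$, induction in \eqref{eq:kernel} shows that $\rho_l$ and $K_l$ have nonnegative coefficients, that $\rho_l(1)=1$, and that $1\le K_l(1)\le l$. Rows $2,\dots,L$ of $A$ are nonzero, so $\rho_l'(0)>0$ for all $l$, and thus $\lambda>0$. Since $j2^{1-j}\le1$ for integers $j\ge1$, we have $\lambda\le K'(1/2)\le V\le K(1)$. This proves (i).

For $l\ge2$, both $\rho_l$ and the function $B_l$ in \eqref{eq:B} are power series with nonnegative coefficients in the variable $q=\kappa(t)$, convergent on $[0,1]$. By \eqref{eq:KB},
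\[
K(t)=F(\kappa(t))+t\kappa'(t)F_1(\kappa(t)),\qquad F=\sum_{l\ge2}\rho_lB_l,\qquad F_1=\sum_{l\ge2}A_{l1}^2B_l.
\]
The series $\rho_l-A_{l1}^2q$ has nonnegative coefficients, and hence so does $F-qF_1$. It follows that $F_1+qF_1'\le F'$ on $[0,1)$. Now $K'=\kappa'F'+(\kappa'+t\kappa'')F_1+t(\kappa')^2F_1'$, and $q\ge1/\pi$ for $t\ge0$. Therefore
\[
K'(t)\asymp F'(\kappa(t))\qquad(0\le t\le1/2).
\]

Since $F'$ has nonnegative coefficients, $\log F'(q)$ is a convex function of $\log q$. By the last display, its chord between $q=1/\pi$ and $q=\kappa(1/2)$ has slope at most $CH$. Convexity gives
\[
F'(q)\le F'(1/\pi)(\pi q)^{CH}\ \text{ on }[1/\pi,\kappa(1/2)],\qquad F'(q)\ge F'(1/\pi)(\pi q)^{CH}\ \text{ on }(0,1/\pi].
\]
The first inequality, together with $\pi\kappa(t)\le1+\pi t$ for $t\ge0$ and $|K'(t)|\le K'(|t|)$, proves (ii). Integrating the second gives $F(1/\pi)\gtrsim\lambda/H$.

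Finally, expand $F$ around $1/\pi$. All the coefficients of this expansion are nonnegative, and so are those of $\kappa(t)-1/\pi$. Hence
\[
K(t)-F(1/\pi)-F'(1/\pi)\big(\kappa(t)-1/\pi\big)
\]
has nonnegative coefficients in $t$. Since $F(1/\pi)\gtrsim\lambda/H$ and $F'(1/\pi)\asymp\lambda$, this proves (iii). \qed

\subsection{Proof of Lemma \ref{lem:traj}: the trajectory}

For $\alpha\in[0,\infty)^n$, Assumption \ref{ass:margin} and the Cauchy--Schwarz inequality give
\[
\gamma^2\|\alpha\|_1^2\le\E_w\Big(\sum_i\alpha_iy_i\sigma(w^\top x_i)\Big)^2=\frac12\sum_{i,j}\alpha_i\alpha_jy_iy_j\kappa(\ip{x_i}{x_j}).
\]
A power series with nonnegative coefficients defines a positive semidefinite kernel. So Lemma \ref{lem:shape}(iii) gives
\begin{equation}\label{eq:margin}
Q(\alpha)\ge\mu^2\|\alpha\|_1^2,\qquad\text{where }\mu^2=c\lambda\gamma^2/H\le\lambda.
\end{equation}
Let $R=22\Xi/\mu^2$. Since $1/\lambda\le\Gamma$ and $H\le\Gamma$, the width condition ensures that
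\[
m^{c_0}\ge\max\{L,\ 2\sqrt LR,\ 1/(\lambda\gamma^2),\ 10\Xi\}.
\]
By Lemma \ref{lem:width}, \eqref{eq:tail} and a union bound, with probability at least $1-\delta/4$ all training pairs are good and all $\xi_i\le8\Xi$. The rest of the proof is deterministic.

Write $\delta^k=\alpha^{k+1}-\alpha^k$, so that $\|\delta^k\|_1\le\eta$ and
\begin{equation}\label{eq:step}
W^{(k+1)}-W^{(k)}=\frac2m\sum_i\delta_i^ky_i\nabla f_{W^{(k)}}(x_i).
\end{equation}
For an absolutely continuous function $z$ we have $(\sigma\circ z)'=\mathbf 1(z>0)z'$ almost everywhere. So the change of $f_W(x)$ along a segment is the line integral of the gradient \eqref{eq:grad}. Suppose that $W^{(0)},\dots,W^{(k)}\in\calW$ and that all pairs $(x,x_i)$ are good. Since $\calW$ is convex, \eqref{eq:step} then gives
\begin{equation}\label{eq:lin2}
|f_k(x)-f_0(x)-G_k(x)|\le m^{-c_0}\|\alpha^k\|_1.
\end{equation}

We prove by induction that $W^{(k)}\in\calW$ and $\|\alpha^k\|_1\le R$ for all $k\le T$. Assume this up to some $k<T$, and fix $j\le k$. Put $q_i=y_if_j(x_i)$. By \eqref{eq:lin2}, $y_iG_j(x_i)\le q_i+8\Xi+1$. Let $\vartheta=\log(1+T/\Gamma)\le\Xi$. For every real $q$ we have $(q-\vartheta)\psi(q)\le e^{-\vartheta}$. Also $Q(\delta^j)\le K(1)\|\delta^j\|_1^2\le\|\delta^j\|_1$. Hence
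\[
Q(\alpha^{j+1})-Q(\alpha^j)=2\sum_i\delta_i^jy_iG_j(x_i)+Q(\delta^j)\le21\Xi\|\delta^j\|_1+2\eta e^{-\vartheta}.
\]
We sum over $j\le k$ and use $\eta Te^{-\vartheta}\le\eta\Gamma\le1/\lambda\le1/\mu^2$. With \eqref{eq:margin}, this gives
\[
\mu^2\|\alpha^{k+1}\|_1^2\le Q(\alpha^{k+1})\le21\Xi\|\alpha^{k+1}\|_1+2/\mu^2.
\]
Therefore $\|\alpha^{k+1}\|_1\le R$ and $Q(\alpha^{k+1})\le C\Xi^2/\mu^2$.

Since $(x_i,x_i)$ is good, $\|\nabla f_W(x_i)\|_F\le\sqrt{mL}$ on $\calW$. So \eqref{eq:step} gives $\|W^{(k+1)}-W^{(0)}\|_F\le2\sqrt LR/\sqrt m\le m^{c_0-1/2}$. This completes the induction and proves \eqref{eq:alpha}. Finally, \eqref{eq:lin} follows from \eqref{eq:lin2} and the lower bound on $m^{c_0}$. \qed

\subsection{Proof of Lemma \ref{lem:spread}: weights stay spread out}

In this proof, constants may depend on $C_1$. Write $a_k=\|\alpha^k\|_1$ and $q_i^k=y_if_k(x_i)$. By Lemma \ref{lem:shape}(ii), $|K(\ip{x_i}{x_j})-K(0)|\le C\lambda\gamma^2$ for $i\ne j$. Hence \eqref{eq:lin} gives
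\[
q_i^k=y_if_0(x_i)+y_iK(0)\sum_jy_j\alpha_j^k+V\alpha_i^k+O(\lambda\gamma^2a_k).
\]
The second term is the same for all examples with the same label. So if $y_i=y_j$,
\begin{equation}\label{eq:diff}
\big|q_i^k-q_j^k-V(\alpha_i^k-\alpha_j^k)\big|\le E_{ij}^k:=\xi_i+\xi_j+C\lambda\gamma^2a_k.
\end{equation}
Note that $E_{ij}^k$ is nondecreasing in $k$.

We claim that $V(\alpha_i^k-\alpha_j^k)\le E_{ij}^k+1$ for all $k\le T$ whenever $y_i=y_j$. This holds at $k=0$. If the left side exceeds $E_{ij}^k$ at step $k$, then $q_i^k\ge q_j^k$ by \eqref{eq:diff}. Since $\psi$ is decreasing, the left side does not increase at that step. Otherwise it increases by at most $V\eta/n\le1$. This proves the claim. Averaging it over the at least $n/4$ indices $j$ with $y_j=y_i$ gives
\begin{equation}\label{eq:avg}
V\alpha_i^k\le Ce^{\xi_i}\Big(1+\frac{Va_k}n+\lambda\gamma^2a_k\Big).
\end{equation}
There are three cases.

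\emph{Case 1: $\lambda\gamma^2a_k>1$.} Then \eqref{eq:avg} gives $\alpha_i^k\le Ce^{\xi_i}(a_k/n)(1+\gamma^2n/\Lambda)$. We also have
\[
\alpha_i^k\le\frac{\eta T}n\le\frac{\eta T}n\,\lambda\gamma^2a_k\le\frac{a_k}n\cdot\frac{\gamma^2T}\Gamma.
\]
The smaller of the two bounds gives the lemma.

\emph{Case 2: $\lambda\gamma^2a_k\le1<Va_k/n$.} Then \eqref{eq:avg} gives $\alpha_i^k\le Ce^{\xi_i}a_k/n$.

\emph{Case 3: $\lambda\gamma^2a_k\le1$ and $Va_k/n\le1$.} These inequalities then hold at every step $k'\le k$. The function $\log\psi$ is decreasing and $1$-Lipschitz. So for $y_j=y_i$, \eqref{eq:diff} gives
\[
\psi(q_j^{k'})\ge\psi(q_i^{k'})\exp\big(-V\alpha_j^{k'}-\xi_i-\xi_j-C\big).
\]
Over these $j$, the averages of $V\alpha_j^{k'}$ and $\xi_j$ are at most $4$ and $4C_1$. Jensen's inequality therefore gives $\psi(q_i^{k'})\le Ce^{\xi_i}\frac1n\sum_j\psi(q_j^{k'})$. Summing over $k'<k$ gives $\alpha_i^k\le Ce^{\xi_i}a_k/n$. \qed

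\section{Proofs of Technical Lemmas}\label{app:tech}

\subsection{Proof of Lemma \ref{lem:forward}: the forward pass}

Let $\iota=m^{-1/4}$, let $\bar{\mathbf 1}=m^{-1/2}(1,\dots,1)^\top$, and let $\hat\rho_l$ be the cosine of the angle between $u_l$ and $u_l'$. Given the earlier layers, the coordinate pairs of $(z_l,z_l')$ are i.i.d.\ centered Gaussians, with covariance $2/m$ times the Gram matrix of $u_l,u_l'$. In particular $\E h_l=\|u_l\|\bar{\mathbf 1}/\sqrt\pi$. By Bernstein's inequality and Gaussian concentration, with high probability,
\begin{gather*}
\ip{h_l}{h_l'}=\|u_l\|\|u_l'\|\big(\kappa(\hat\rho_l)+O(\iota)\big),\qquad\tfrac2m\tr(\Sigma_l\Sigma_l')=\kappa'(\hat\rho_l)+O(\iota),\\
\ip{h_l}a=\|u_l\|\big(\ip{\bar{\mathbf 1}}a/\sqrt\pi+O(\iota)\|a\|\big)\qquad\text{for }a\in\{\bar{\mathbf 1}\}\cup\{h_j,h_j':j<l\}.
\end{gather*}
The same statements hold for every ordered pair of inputs from $\{x,x'\}$, including equal ones. Applying the last statement twice gives $\ip{h_j}{h_k'}=\|u_j\|\|u_k'\|(1/\pi+O(\iota))$ for $j\ne k$.

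By \eqref{eq:norm} and the nonnegativity of $A$, the number $\|u_l\|^2$ is therefore $1+O(\iota)$ times a convex combination of the products $\|u_j\|\|u_k\|$ with $j,k<l$. Induction gives $\|u_l\|=1+O(L\iota)$, and then the same for $\|h_l\|$. Consequently
\[
\hat\rho_l=1-\sum_jA_{lj}^2\big(1-\kappa(\hat\rho_j)\big)+O(L\iota).
\]
Since $\kappa$ is $1$-Lipschitz and $\sum_jA_{lj}^2\le1$, a second induction gives $|\hat\rho_l-\rho_l|=O(L^2\iota)$. This proves (i). Part (ii) follows because $\kappa'$ is H\"older continuous with exponent $1/2$.

When $\|u_l\|\in[1/2,2]$, the coordinates of $z_l$ are independent Gaussians with variance of order $1/m$. Each has absolute value at most $m^{-3/4}$ with probability $O(m^{-1/4})$, so a Chernoff bound gives (iii). The first part of (iv) follows from a chi-square tail bound and a union bound over at most $m^s$ sets. The second part follows from \eqref{eq:tail}. \qed

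\subsection{Proof of Lemma \ref{lem:jac}: the interlayer Jacobians}

Condition on the forward pass of $x$, and assume that it satisfies Lemma \ref{lem:forward} with $x'=x$. We use \eqref{eq:cond} with $\Pi_l$ the projection onto $u_l$ alone.

Fix $j<L$ and a unit vector $a\in\R^m$. Propagate $a$ from layer $j$ with the gates frozen. That is, set $\dot h_k=0$ for $k<j$ and $\dot h_j=a$, and for $l>j$ set
\[
\dot u_l=\sum_kA_{lk}\dot h_k,\qquad\dot z_l=W_l^\top\dot u_l,\qquad\dot h_l=\Sigma_l\dot z_l.
\]
Then $\dot z_l=J_{lj}a$, where $J_{lj}$ is the $(l,j)$ block of $J$, and $v^\top\dot h_L=g_j^\top a$. The blocks $J_{lj}$ with $l\le j$ vanish.

Decompose $\dot u_l=e_lu_l+p_l$ with $e_l\in\R$ and $p_l\perp u_l$. Then
\begin{equation}\label{eq:tangent}
\dot z_l=e_lz_l+U_l^\top p_l,\qquad\dot h_l=e_lh_l+n_l,\qquad n_l:=\Sigma_lU_l^\top p_l.
\end{equation}
Set $e_j=0$ and $n_j=p_j=a$. The vector $p_l$ depends only on the $U_k$ with $k<l$. Given these, $U_l^\top p_l\sim N(0,\frac2m\|p_l\|^2I)$.

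Let $\iota=c/L^2$ for a small constant $c$. By Lemma \ref{lem:forward}(ii) and Gaussian concentration, except with probability $\exp(-c'm/L^4)$ for an absolute constant $c'>0$, we have for all $l>j$
\[
\|n_l\|\le(1+\iota)\|p_l\|,\qquad|\ip{n_l}y|\le\iota\|p_l\|\|y\|\quad\text{for }y\in\{u_2,\dots,u_L,n_j,\dots,n_{l-1}\}.
\]
Work on this event. Let $\bar e_l=\max_{j\le k\le l}|e_k|$ and $\bar p_l=\max_{j\le k\le l}\|p_k\|$. We have
\[
e_l\|u_l\|^2=\sum_{k\ge j}A_{lk}\ip{h_k}{u_l}e_k+\sum_{k\ge j}A_{lk}\ip{n_k}{u_l}.
\]
The numbers $A_{lk}\ip{h_k}{u_l}$ are nonnegative, and their sum over all $k$ is $\|u_l\|^2$. Moreover,
\[
\Big\|\sum_{k\ge j}A_{lk}n_k\Big\|^2\le\Big[(1+\iota)^2\sum_kA_{lk}^2+2\iota\Big(\sum_kA_{lk}\Big)^2\Big]\bar p_{l-1}^2\le(1+C\iota)\bar p_{l-1}^2.
\]
Using $\|p_l\|\le\|\dot u_l\|$, we obtain
\[
\bar e_l\le\bar e_{l-1}+C+C\iota\bar p_{l-1},\qquad\bar p_l\le(1+C\iota)\bar p_{l-1}+C\bar e_{l-1}.
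\]
As long as $\iota\bar p_{l-1}\le1$, these inequalities give $\bar e_l\le C'L$ and $\bar p_l\le C'L^2$, where $C'$ does not depend on $c\le1$. Choosing $c\le1/C'$ closes the induction. Thus, for each fixed $a$, except with probability $\exp(-c'm/L^4)$,
\begin{equation}\label{eq:fixed}
|e_l|\le CL,\qquad\|p_l\|\le\|\dot u_l\|\le CL^2\qquad\text{for all }l>j.
\end{equation}

For an integer $q$, the union of $1/4$-nets of the unit spheres of all $q$-dimensional coordinate subspaces can be taken to have at most $(9m)^q$ points. Let $s_0=\lfloor c''m/(L^4\log m)\rfloor\ge s$, with $c''$ small. With high probability, \eqref{eq:fixed} holds for all $j$ and all $a$ in these nets, for both $q=s_0$ and $q=s$.

Since $\|W_l\|\le3$, the nets for $q=s_0$ give $\|J_{lj}a\|\le CL^2\|a\|$ for every $s_0$-sparse $a$. Splitting a general vector into $\lceil m/s_0\rceil$ sparse pieces gives $\|J_{lj}\|\le CL^2\sqrt{m/s_0}\le P$. Summing over the blocks gives $\|J\|\le P$.

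Finally, let $a$ and $\hat a$ belong to the nets for $q=s$. By \eqref{eq:tangent},
\[
\hat a^\top J_{lj}a=e_l\,\hat a^\top z_l+\hat a^\top U_l^\top p_l,\qquad g_j^\top a=e_L\,v^\top h_L+v^\top\Sigma_LU_L^\top p_L.
\]
The first term in each expression is bounded by \eqref{eq:fixed} and Lemma \ref{lem:forward}(iv). The second terms are conditionally centered Gaussians, with variances at most $2\|p_l\|^2/m$ and $2\|p_L\|^2$. A union bound over the nets shows that, with high probability,
\[
|\hat a^\top J_{lj}a|\le CL^2\sqrt{s\log m/m},\qquad|g_j^\top a|\le CL^2\sqrt{s\log m}.
\]
These bounds extend to all $s$-sparse unit vectors at the cost of a constant factor. The second one also holds for $g_L=v$. Summing over the blocks, for every $|F|\le s$ we get $\|J[F,F]\|\le Pm^{-1/10}\le1/2$ and $\|g[F]\|\le Pm^{2/5}$. \qed

\begin{thebibliography}{99}
\bibitem{allen} Z. Allen-Zhu, Y. Li and Z. Song. A convergence theory for deep learning via over-parameterization. ICML, 2019.
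\bibitem{arora} S. Arora, S. Du, W. Hu, Z. Li, R. Salakhutdinov and R. Wang. On exact computation with an infinitely wide neural net. NeurIPS, 2019.
\bibitem{belfer} Y. Belfer, A. Geifman, M. Galun and R. Basri. Spectral analysis of the neural tangent kernel for deep residual networks. \emph{JMLR}, 2024.
\bibitem{cao} Y. Cao and Q. Gu. Generalization error bounds of gradient descent for learning over-parameterized deep ReLU networks. arXiv:1902.01384, 2019.
\bibitem{catoni} O. Catoni. \emph{PAC-Bayesian Supervised Classification}. IMS Lecture Notes 56, 2007.
\bibitem{chenw} W. Chen, W. Huang, X. Gong, B. Hanin and Z. Wang. Deep architecture connectivity matters for its convergence: a fine-grained analysis. NeurIPS, 2022.
\bibitem{chenz} Z. Chen, Y. Cao, D. Zou and Q. Gu. How much over-parameterization is sufficient to learn deep ReLU networks? ICLR, 2021.
\bibitem{cho} Y. Cho and L. Saul. Kernel methods for deep learning. NeurIPS, 2009.
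\bibitem{daniely} A. Daniely, R. Frostig and Y. Singer. Toward deeper understanding of neural networks: the power of initialization and a dual view on expressivity. NeurIPS, 2016.
\bibitem{karoui} N. El Karoui. The spectrum of kernel random matrices. \emph{Annals of Statistics}, 2010.
\bibitem{frei} S. Frei, Y. Cao and Q. Gu. Algorithm-dependent generalization bounds for overparameterized deep residual networks. NeurIPS, 2019. arXiv:1910.02934.
\bibitem{hayou} S. Hayou, A. Doucet and J. Rousseau. On the impact of the activation function on deep neural networks training. ICML, 2019.
\bibitem{he} K. He, X. Zhang, S. Ren and J. Sun. Deep residual learning for image recognition. CVPR, 2016.
\bibitem{huang} K. Huang, Y. Wang, M. Tao and T. Zhao. Why do deep residual networks generalize better than deep feedforward networks? A neural tangent kernel perspective. NeurIPS, 2020. arXiv:2002.06262.
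\bibitem{jacot} A. Jacot, F. Gabriel and C. Hongler. Neural tangent kernel: convergence and generalization in neural networks. NeurIPS, 2018.
\bibitem{ji} Z. Ji and M. Telgarsky. Polylogarithmic width suffices for gradient descent to achieve arbitrarily small test error with shallow ReLU networks. ICLR, 2020.
\bibitem{langford} J. Langford and J. Shawe-Taylor. PAC-Bayes and margins. NeurIPS, 2002.
\bibitem{li} Y. Li, Y. Lei, Z.-C. Guo and Y. Ying. Optimal rates for generalization of gradient descent for deep ReLU classification. NeurIPS, 2025. arXiv:2510.02779.
\bibitem{liang} T. Liang and A. Rakhlin. Just interpolate: kernel ``ridgeless'' regression can generalize. \emph{Annals of Statistics}, 2020.
\bibitem{radha} A. Radhakrishnan, M. Belkin and C. Uhler. Wide and deep neural networks achieve consistency for classification. \emph{PNAS}, 2023.
\bibitem{rahimi} A. Rahimi and B. Recht. Weighted sums of random kitchen sinks: replacing minimization with randomization in learning. NeurIPS, 2008.
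\bibitem{sagawa} S. Sagawa, A. Raghunathan, P. W. Koh and P. Liang. An investigation of why overparameterization exacerbates spurious correlations. ICML, 2020.
\bibitem{terjek} D. Terj\'ek and D. Gonz\'alez-S\'anchez. MLPs at the EOC: spectrum of the NTK. arXiv:2501.13225, 2025.
\bibitem{vershynin} R. Vershynin. \emph{High-Dimensional Probability}. Cambridge University Press, 2018.
\bibitem{xiao} L. Xiao, J. Pennington and S. Schoenholz. Disentangling trainability and generalization in deep neural networks. ICML, 2020.
\bibitem{yang} G. Yang. Tensor programs II: neural tangent kernel for any architecture. arXiv:2006.14548, 2020.
\bibitem{yu} Z. Yu, G. Chen, J. Lai, B. Li and S. Tian. Branch scaling manifests as implicit architectural regularization for improving generalization in overparameterized ResNets. arXiv:2403.04545, 2024.
\end{thebibliography}

\end{document}
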